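\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\bk}{\boldsymbol k}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bj}{\boldsymbol j}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Exact Capacity of No-Regret Learning\\ in Multi-Server Queues with Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the deadline queueing game of Baudin, Scarsini, and Venel with several servers. In each period, every player receives a job and sends its whole backlog to one accessible server, at a time of its choice. A server completes at most $L$ jobs per period. Late jobs return to their owners, who pay a penalty that grows at least linearly with the number of jobs in the system. We prove that arbitrary no-regret learners keep the system stable, on every compatibility graph, whenever the load is below $1-1/L^2$. The threshold is exact for every graph: above it, large replicas of the system can explode under no-regret play. With $M$ servers accessible to everyone, the critical number of players is exactly $ML-(M-1)/L$. In large systems of this kind, myopic Nash equilibria lose only a fraction $\Theta(e^{-L})$ of the capacity.
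\end{abstract}

\section{Introduction}

Queueing theory traditionally regards the arrival of a job at a server as a random event. Since \citet{Naor} it has also been studied as a decision, and since \citet{GH} this decision has included the time at which to arrive. If the decision is taken every day and unserved jobs are carried over, selfishness can make the backlog grow forever in a system that has enough capacity. \citet{GT20} turned this into a quantitative question: how much of its capacity can a system safely use when its users run no-regret learning algorithms?

\citet{BSV} brought learning to queues with a deadline. Their players submit all their jobs at once to a single server, and they weigh the cost of arriving early against a penalty for being late. The authors proved stability for one algorithm, a multi-level version of exponential weights, under a penalty that grows linearly with the backlog. They asked which stability properties hold for every no-regret algorithm, whether multi-level procedures can be built on other algorithms, and what happens when players choose a server as well as a time. We address these three questions and find the exact capacity of learning in the multi-server model.

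\subsection{Our contribution}

Suppose that each server can complete $L$ jobs per period and that each player receives one job per period and has access to a given set of servers. Normalize the load $\rho$ so that a planner can handle any $\rho<1$. As in \citet{GT20}, a no-regret learner is a player whose regret is small on successive time windows. Our main result, Theorem~\ref{th:main}, has three parts.
\begin{itemize}
\item If $\rho<1-1/L^2$, then every profile of no-regret learners is stable, and the backlog has exponential tails uniformly in time. The compatibility graph is arbitrary, and the players may use different algorithms.
\item If $\rho>1-1/L^2$, then, whatever the graph, there are replicas of the system in which no-regret learners make the backlog grow linearly.
\item If $I$ players share $M$ servers without access restrictions, then stability is guaranteed when $I<ML-(M-1)/L$ and can fail when $I>ML-(M-1)/L$.
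\end{itemize}
Thus learning requires extra capacity by the factor $L^2/(L^2-1)$, which is at most $4/3$. The servers need no timestamps and no priority rule. With random arrivals at unequal rates of at most $\lmax$, the guarantee becomes $\rho<1-(\lmax/L)^2$.

The threshold has a simple origin. Split the players into groups of $L$ and let the groups rotate over the servers. Each player completes one job per period, and each server is idle a fraction $1-\rho$ of the time. When there are many servers and the backlogs are large and equal, a player who stayed at one server would complete about
\[
(1-\rho)L+\rho\,\frac{L}{L+1}
\]
jobs per period. This is less than one precisely when $\rho>1-1/L^2$. In that case the players can waste some service without regretting it.

The main difficulty is to show that unequal backlogs, nonstationary play, and the shape of the graph cannot make things worse. We weight the regret of each player by its backlog raised to the power $1/(L+1)$. For this exponent, two applications of the arithmetic--geometric mean inequality are simultaneously tight at the rotating groups, and they yield a Lyapunov function up to the threshold.

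The same argument shows that multi-level procedures built on general no-regret algorithms are stable on average (Theorem~\ref{th:multi}). The threshold is also exact for myopic coarse correlated equilibria (Theorem~\ref{th:cce}). Nash equilibria do much better: in large systems without access restrictions they lose a fraction of the capacity between $e^{-L}$ and $e^{2-L}$ (Theorem~\ref{th:nash}).

\subsection{Related literature}

General accounts of strategic queueing and of arrival-time games can be found in \citet{HH} and \citet{HR}. The stage game of \citet{BSV} derives from the discrete bottleneck model of \citet{RST}. We keep the costs and the service discipline of \citet{BSV}, and our condition on the penalty is weaker than the one in their learning theorem. For one server we recover their condition $I<L$. Their conclusion, an almost surely bounded backlog, cannot hold for all the learners that we consider, so we bound moments instead.

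In the model of \citet{GT20}, each queue sends one packet per round and servers favor older packets. There, no-regret learners need twice the capacity that a planner needs, and patient players need the factor $e/(e-1)$ \citep{GT21}. \citet{FHL} extended the factor two to general bipartite graphs and, with modified utilities and priorities, to acyclic networks. \citet{SBP} and \citet{FLW} reached full capacity with cooperative algorithms. \citet{Abel} replaced timestamps by one-packet buffers. For that model, with unrestricted access, \citet{PT} proved that the worst-case fraction of capacity lost to learning equals the largest arrival rate. Their loss is linear in the ratio between a player's arrival rate and the most that it can send in a round. Ours is quadratic in the corresponding ratio, and it is exact graph by graph. The models differ, and theirs allows unequal servers, so neither result implies the other. \citet{YP} obtained throughput optimality for a specific migration rule, in a model where users leave after one service.

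Several of our tools have known precursors. Lemma~\ref{le:key} is a weighted smoothness inequality in the sense of \citet{Rough}. Lyapunov functions of the form that we use appear in the study of $\alpha$-fair bandwidth sharing \citep{BM}. There the exponent comes from the allocation rule, whereas here it is dictated by the incentives. In static load balancing, \citet{BHLR} showed that no-regret play can be much worse than Nash equilibrium. Following a schedule until it generates regret is a standard way to implement a coarse correlated equilibrium \citep[see, e.g.,][]{MP}.

\subsection{Outline}

Section~\ref{se:model} describes the model. Section~\ref{se:myopic} studies the one-shot game on both sides of the threshold and draws the consequences for myopic players. Section~\ref{se:learning} contains the results on learning, and Section~\ref{se:concl} lists open problems.

\section{The model}\label{se:model}

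There is a finite set $I$ of players and a finite set $M$ of servers; the same letters denote their cardinalities. Player $i$ has access to a nonempty set $J^i\subseteq M$, and we write $J(S)=\bigcup_{i\in S}J^i$. Periods $t=0,1,\dots$ have integer length $L\ge2$. The state $\bk_t=(k^i_t)_{i\in I}$ lists the jobs held by the players, and $k_t=\sum_ik^i_t$. The initial state is arbitrary and deterministic.

In each period, player $i$ chooses an action $a^i=(j^i,\tau^i)\in J^i\times\{0,\dots,L-1\}$, and all its jobs join server $j^i$ at time $\tau^i$. Each server processes one job per unit of time, in order of arrival. Jobs that arrive together are ordered uniformly at random. Jobs not completed by time $L$ go back to their owners. Then player $i$ receives a new job with probability $\lambda^i\in(0,1]$, independently of everything else. In particular, $-L\le k^i_{t+1}-k^i_t\le1$.

Let $s^i=s^i_{\bk}(\ba)$ be the expected number of $i$'s jobs that are completed in state $\bk$ under the profile $\ba$. Each late job incurs a penalty $C_k>0$, so the cost of player $i$ is $k^i(L-\tau^i)+C_k(k^i-s^i)$. Minimizing it amounts to maximizing the payoff
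\begin{equation}\label{eq:payoff}
u^i_{\bk}(\ba)=s^i_{\bk}(\ba)+\frac{k^i\tau^i}{C_k},
\end{equation}
which measures savings in units of the current penalty. We call this system a \emph{dynamic queueing model} (DQM). The model of \citet{BSV} is the case $M=1$, $\lambda^i\equiv1$.

Let $\lmin$ and $\lmax$ be the smallest and largest arrival rates. We always assume the following.

\begin{assumption}\label{as:pen}
For every $k$, we have $C_k\ge(L+2)k/\lmin$.
\end{assumption}

For unit rates this is implied by the condition $C_k>4Lk$ of \citet{BSV}. Since $s^i\le L-\tau^i$, it gives $0\le u^i\le L$.

\begin{definition}[Load]
A \emph{routing} $x$ gives each player $i$ a probability distribution $x^i$ on $J^i$. It puts the load $\rho_j=\sum_i\lambda^ix^i_j/L$ on server $j$. The \emph{load} of the DQM is
\[
\rho=\min_x\max_j\rho_j=\max_{\emptyset\ne S\subseteq I}\frac{\sum_{i\in S}\lambda^i}{L\,|J(S)|},
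\]
where the second equality is the max-flow min-cut theorem.
\end{definition}

A strategy maps histories to mixed actions. We also allow correlated profiles, which map histories to distributions over action profiles. Let $\F_t$ be the history up to and including $\bk_t$.

\begin{definition}[Stability]
A profile is \emph{stable} if, for every initial state, $\sup_t\E[e^{\beta k_t}]<\infty$ for some $\beta>0$. The system \emph{explodes} on the event $\{\liminf_tk_t/t>0\}$.
\end{definition}

If $\rho>1$, the system explodes almost surely under every profile. If $\rho<1$ and $x$ is optimal, all row and column sums of the matrix $(\lambda^ix^i_j/L)$ are below one, so a planner can achieve stability by drawing random matchings.

The regret of player $i$ for an action $b$ is $r^i(b)=u^i_{\bk}(b,\ba^{-i})-u^i_{\bk}(\ba)$. Its value in period $t$ is denoted by $r^i_t(b)$. As in the papers cited above, it is evaluated along the realized states.

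\begin{definition}[Small regret]\label{de:regret}
Under a given profile, player $i$ \emph{has $\eps$-regret} if there is an integer $w\ge1$ such that, for every action $b$ and every multiple $t$ of $w$,
\[
\E\Big[\sum_{t'=t}^{t+w-1}r^i_{t'}(b)\,\Big|\,\F_t\Big]\le\eps w .
\]
\end{definition}

The property is inherited by the multiples of $w$, so we can use the same $w$ for all players. The thresholds in our results are expressed through
\begin{equation}
\ell=\frac{L}{\lmax}\ge L,\qquad \rho^*=1-\frac1{\ell^2},\qquad I^*=M\ell-\frac{M-1}{\ell}.
\end{equation}
A DQM is \emph{complete} if $J^i=M$ for all $i$. It is \emph{homogeneous} if all players have the same rate $\lambda$ and $\ell$ is an integer; unit rates give $\ell=L$. The $n$-th \emph{replica} of a DQM has $n$ copies of each player and each server, and a copy of $i$ can access all copies of the servers in $J^i$. It has the same $L$, penalties, and load as the original.

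\begin{definition}[Subcritical model]
A DQM is \emph{subcritical} if $\rho<\rho^*$, or if it is complete and homogeneous and $I<I^*$.
\end{definition}

Throughout, $c$ denotes a positive constant that does not depend on time or on the current state. Its value may change from line to line.

\section{Myopic strategic players}\label{se:myopic}

Following \citet{BSV}, we call a profile a \emph{myopic Nash equilibrium} (NE), or a \emph{myopic coarse correlated equilibrium} (CCE), if after every history it prescribes such an equilibrium of the current one-shot game. In both cases all players have $0$-regret, with $w=1$. We first examine the one-shot game, and then the global queue.

\subsection{The one-shot game below the threshold}

For a routing $x$, put $r^i(x^i)=\sum_jx^i_j\,r^i((j,0))$. Define
\[
\alpha=\frac1{\ell+1},\qquad y^i=\frac{k^i}{\lambda^i},\qquad g^i=(y^i)^\alpha,\qquad\Lambda=\sum_i\lambda^ig^i .
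\]

\begin{lemma}[Weighted regret inequality]\label{le:key}
\begin{enumerate}[label=\emph{(\roman*)}]
\item If the DQM is subcritical, there are a routing $x$ and constants $\theta,\delta>0$ such that, for every state and every pure action profile,
\begin{equation}\label{eq:key}
(1+\theta\ell)\sum_ig^i(\lambda^i-s^i)\le\sum_ig^ir^i(x^i)-\delta\Lambda+LI .
\end{equation}
If $\rho<\rho^*$, one can take $\delta=\ell^3(\rho^*-\rho)/(\ell+1)^2$.
\item In any DQM, let $x$ be a routing of a set $O$ of players that avoids $J(I\setminus O)$ and puts a load of at most $\rho^*$ on each server. Then \eqref{eq:key} holds with $\delta=0$, some $\theta>0$, and the sums restricted to $O$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $\rho\le\rho^*$, and let $x$ be a routing with $\rho_j\le\rho$ for all $j$. Put
\[
\theta=\frac{\rho\,\ell^2}{(\ell+1)^2}\ \le\ \theta^*=\frac{\rho^*\ell^2}{(\ell+1)^2}=\frac{\ell-1}{\ell+1}.
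\]
Let $G_j$ be the set of players who choose $(j,0)$, let $K_j$ be the number of their jobs, and let $p_j=\max\{1,K_j/L\}$. Then $s^i=k^i/p_j$ for $i\in G_j$.

\emph{Payoff of a deviation.} If $i$ plays $(j,0)$, at most $k^i+K_j$ jobs join $j$ at time $0$. Hence
\begin{equation}\label{eq:dev}
u^i((j,0),\ba^{-i})\ge\frac{Lk^i}{k^i+Lp_j}\ge\lambda^i\frac{\ell y^i}{y^i+\ell p_j}
=\lambda^i\Big(\ell-\frac{\ell^2p_j}{y^i+\ell p_j}\Big).
\end{equation}
The weighted arithmetic--geometric mean inequality gives $y^i+\ell p_j\ge(\ell+1)g^ip_j^{1-\alpha}$. Therefore
\begin{equation}\label{eq:amgm1}
g^iu^i((j,0),\ba^{-i})\ge\lambda^i\Big(\ell g^i-\frac{\ell^2}{\ell+1}\,p_j^\alpha\Big).
\end{equation}

\emph{Congestion of a server.} If $i\in G_j$ and $k^i>0$, then $\lambda^i=s^ip_j/y^i$. The same inequality gives
\[
g^i(\ell s^i+\lambda^i)=s^i\big(\ell(y^i)^\alpha+p_j(y^i)^{\alpha-1}\big)\ge(\ell+1)s^ip_j^\alpha ,
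\]
because the powers of $y^i$ cancel in the geometric mean. Either $p_j=1$ or $\sum_{i\in G_j}s^i=L$. In both cases,
\begin{equation}\label{eq:amgm2}
p_j^\alpha\le1+\frac1{L(\ell+1)}\sum_{i\in G_j}g^i(\ell s^i+\lambda^i).
\end{equation}

\emph{Summation.} Put $W=\sum_ig^is^i$. Multiply \eqref{eq:amgm1} by $x^i_j$, sum over $i$ and $j$, and apply \eqref{eq:amgm2}. Since $\sum_i\lambda^ix^i_j\le\rho L$ and $\ell\sum_i\lambda^i\le LI$, we get
\begin{equation}\label{eq:sum}
\sum_{i,j}g^ix^i_j\,u^i((j,0),\ba^{-i})\ge\ell\Lambda-LI-\theta\ell W-\theta\sum_{i:\,\tau^i=0}\lambda^ig^i .
\end{equation}
If $\tau^i=0$, then $u^i(\ba)=s^i$. If $\tau^i>0$, Assumption~\ref{as:pen} and $\ell\ge L$ give
\begin{equation}\label{eq:late}
u^i(\ba)\le s^i+\lambda^i\frac{L-1}{L+2}<s^i+\theta^*\lambda^i .
\end{equation}
Subtracting $\sum_ig^iu^i(\ba)$ from \eqref{eq:sum}, we obtain
\[
\sum_ig^ir^i(x^i)\ge(\ell-\theta^*)\Lambda-(1+\theta\ell)W-LI .
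\]
As $\ell-\theta^*=1+\theta^*\ell$, this is \eqref{eq:key} with $\delta=\ell(\theta^*-\theta)$. This proves (i) when $\rho<\rho^*$.

Now let the DQM be complete and homogeneous, with $I<I^*$. Since $\ell I$ is an integer smaller than $\ell I^*=M(\ell^2-1)+1$, we have $\rho=I/(M\ell)\le\rho^*$. Apply the argument above with $x$ uniform. The case $k=0$ is trivial, so let $i$ be a player with the most jobs and assume $k^i\ge1$. If $\tau^i>0$, the last inequality in \eqref{eq:late} has a constant positive slack. If $i\in G_j$, then $s^i\ge1/I$. For this $j$, the first inequality in \eqref{eq:dev} has slack
\[
s^i-\frac{Ls^i}{s^i+L}=\frac{(s^i)^2}{s^i+L}\ge\frac1{2LI^2}.
\]
These slacks enter the final inequality with the coefficients $g^i$ and $g^i/M$. Since $g^i\ge\Lambda/I$, we can increase $\delta$ by a positive constant. This completes (i).

For (ii), repeat the summation over $i\in O$, with $\rho^*$ in place of $\rho$. The bound \eqref{eq:amgm2} is needed only for the servers used by $x$, and for these $G_j\subseteq O$.
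\end{proof}

\subsection{The one-shot game above the threshold}

We start with a version of the domination lemma of \citet{BSV}.

\begin{lemma}[Domination by time $0$]\label{le:dom}
If $k^i\ge2L$, then $(j,0)$ strictly dominates $(j,\tau)$ for every $j\in J^i$ and $\tau\ge1$.
\end{lemma}

\begin{proof}
Let $q$ be the number of other players' jobs that join $j$ at time $0$. The action $(j,0)$ yields $Lk^i/(k^i+q)$. If $q\ge L$, the action $(j,\tau)$ yields $k^i\tau/C_k<Lk^i/k$, which is smaller. If $q<L$, then $(j,0)$ yields at least $L-q/2$, whereas $(j,\tau)$ yields at most $L-\max\{\tau,q\}+\tau/4<L-q/2$.
\end{proof}

An \emph{assignment} of a set $S$ of players is a vector $\bj\in\prod_{i\in S}J^i$. We say that $S$ \emph{follows} $\bj$ if each $i\in S$ plays $(j^i,0)$. Let $N_j^{-i}$ be the number of members of $S\setminus\{i\}$ assigned to $j$.

\begin{definition}[Trap]
A \emph{trap} in a homogeneous DQM is a nonempty set $S$ of players, together with a distribution $\pi$ on its assignments that has rational weights, such that for some $v<1$:
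\begin{enumerate}[label=(T\arabic*)]
\item $\E_\pi[\ell/(1+N^{-i}_{j^i})]=v$ for all $i\in S$;
\item $\E_\pi[\ell/(1+N^{-i}_{j})]<v$ for all $i\in S$ and $j\in J^i$;
\item the players outside $S$ have a routing that avoids $J(S)$ and puts a load of at most $\rho^*$ on each server.
\end{enumerate}
\end{definition}

When the members have large and equal backlogs, (T1) says that each is served at $v$ times its arrival rate, and (T2) says that every fixed server is worse.

\begin{lemma}[Existence of traps]\label{le:traps}
Consider a homogeneous DQM with $\rho\le1$.
\begin{enumerate}[label=\emph{(\roman*)}]
\item If $\rho>\rho^*$, then infinitely many of its replicas have a trap.
\item If it is complete and $I>I^*$, then it has a trap with $S=I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $x$ be a routing that minimizes $\sum_j\rho_j^2$. This convex quadratic program has rational data, so we can take $x$ rational. By optimality, each player uses only the least loaded servers that it can access. Thus the players who use the most loaded servers have access to no others, and so $\max_j\rho_j=\rho$. Let $H=\{j:\rho_j>\rho^*\}$, which is nonempty, and let $S$ be the set of players who use a server in $H$. For the same reason, $J(S)=H$. Hence the copies of the players in $S$ satisfy (T3) in every replica.

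Choose $n$ so that all the numbers $nx^i_j$ are multiples of $2\ell$. For $i\in S$, attach $nx^i_j$ copies of $i$ to $j$. The players attached to $j\in H$ can be split into $n\rho_j\le n$ groups of size $\ell$, and $n\rho_j$ is even. Place these groups on distinct copies of $j$, uniformly at random. The expectation in (T1) is then $1$. A given copy of $j$ is occupied with probability $\rho_j$, and it is occupied by a given player's own group with probability at most $1/n$. So the expectation in (T2) is at most
\[
(1-\rho_j)\ell+\rho_j\frac{\ell}{\ell+1}+\frac1n=1-\frac{\ell^2}{\ell+1}(\rho_j-\rho^*)+\frac1n ,
\]
which is below $1$ for large $n$. Finally, with a small rational probability, merge the groups attached to each $j$ in pairs. This makes the common value in (T1) slightly smaller than $1$ and preserves (T2).

(ii) Write $I=m\ell+q$ with $0\le q<\ell$, and put $\Delta=M\ell-I\ge0$. The hypothesis means that $\ell\Delta\le M-2$. If $q>0$, then $\Delta\ge1$ and $M>m\ge M-\Delta>\ell$. The following random partition of the players into at most $M$ groups is therefore well defined.
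\begin{itemize}
\item With probability $1-q/\ell$ there are $m$ groups, of which $q$ have size $\ell+1$ and the rest have size $\ell$.
\item With probability $q/\ell$ there are $m+1$ groups, of which $\ell-q$ have size $\ell-1$ and the rest have size $\ell$.
\end{itemize}
Place the groups on distinct servers, and permute the players and the servers uniformly at random. The expected number of groups is $I/\ell$. By symmetry, the expectation in (T1) is $1$, and the expectation $D$ in (T2) does not depend on $(i,j)$.

Let $N_j$ be the number of players at $j$. Summing over all pairs $(i,j)$ gives
\[
\frac{MI}{\ell}D=\E\sum_j\Big(\frac{I-N_j}{N_j+1}+\mathbf 1_{\{N_j>0\}}\Big)=(I+1)\,\E\sum_j\frac1{N_j+1}-M+\frac I\ell .
\]
The expected numbers of groups of size $\ell+1$ and of size $\ell-1$ both equal $q(\ell-q)/\ell$. Hence
\[
\E\sum_j\frac1{N_j+1}=M-\frac I{\ell+1}+\xi,\qquad
\xi=\frac{2q(\ell-q)}{\ell^2(\ell+1)(\ell+2)}\le\frac1{2(\ell+1)(\ell+2)} .
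\]
Combining the two displays, we obtain
\[
M(\ell+1)(D-1)=\ell(I^*-I)+\frac{I+1}{I}\,\ell(\ell+1)\,\xi .
\]
The first term on the right is a negative integer and the second is smaller than $1$. So $D<1$. Finally, with a small rational probability, send everybody to one server. Since $I>I^*\ge\ell$, this makes the common value in (T1) slightly smaller than $1$ and preserves (T2). Condition (T3) is vacuous.
\end{proof}

Given $S$ and $\zeta>0$, let $\K_\zeta$ be the set of states such that, for some $d\ge1/\zeta$,
\[
|k^i-d|\le\zeta d\quad\text{for all }i\in S,\qquad\sum_{i\notin S}k^i\le\zeta d .
\]

\begin{lemma}[Regret in a trap]\label{le:cone}
For every trap there are $\zeta>0$ and functions $\bar r^i(b,\bj)$, with $\E_\pi[\bar r^i(b,\bj)]\le0$, that have the following property. If the state is in $\K_\zeta$ and $S$ follows $\bj$, then $r^i(b)\le\bar r^i(b,\bj)$ for all $i\in S$ and all actions $b$, whatever the other players do.
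\end{lemma}

\begin{proof}
As $\zeta\to0$, the payoff of $i\in S$ from $(j,0)$ tends to $L/(1+N^{-i}_j)$, uniformly over $\K_\zeta$ and over the actions of the players outside $S$. By Lemma~\ref{le:dom}, the action $(j,\tau)$ does no better. So, for any $\chi>0$ and all small $\zeta$, the regret is at most
\[
\bar r^i((j,\tau),\bj)=\frac{L}{1+N^{-i}_j}-\frac{L}{1+N^{-i}_{j^i}}+\chi .
\]
By (T1) and (T2), this has negative mean if $\chi$ is small.
\end{proof}

\subsection{Global queue}

We use the following special case of the drift theorem of \citet{Hajek}.

\begin{lemma}[Negative drift]\label{le:hajek}
Let $(X_n)$ be a nonnegative adapted process with deterministic $X_0$ and uniformly bounded increments. Suppose that its conditional expected increment is at most a negative constant whenever $X_n$ exceeds some fixed level. Then $\sup_n\E[e^{\beta X_n}]<\infty$ for some $\beta>0$.
\end{lemma}

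The next two lemmas transfer the one-shot results to the dynamics. They are stated for small regret because Section~\ref{se:learning} also relies on them.

\begin{lemma}[Stability under small regret]\label{le:stable}
Consider a subcritical DQM, and let $\delta$ be as in Lemma~\ref{le:key}. If all players have $\eps$-regret with $0\le\eps<\lmin\delta$, then the profile is stable.
\end{lemma}

\begin{proof}
Define
\[
V(\bk)=\frac{1+\theta\ell}{1+\alpha}\sum_i\lambda^i\Big(\frac{k^i}{\lambda^i}\Big)^{1+\alpha},\qquad V_t=V(\bk_t).
\]
Its partial derivatives are $(1+\theta\ell)g^i$. Since $\alpha<1$, a bounded change in $k^i$ produces a bounded change in $g^i$. Given $\F_t$ and $\ba_t$, the expected increment of $k^i$ is $\lambda^i-s^i$. Therefore \eqref{eq:key} gives
\begin{equation}\label{eq:drift}
\E[V_{t+1}-V_t\mid\F_t]\le\sum_ig^i_t\,\E[r^i_t(x^i)\mid\F_t]-\delta\Lambda_t+c .
\end{equation}
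Sum this over a window that starts at a multiple $t$ of $w$. Regrets are bounded, so replacing all weights by their values at $t$ costs only a constant. Definition~\ref{de:regret} then yields
\begin{equation}\label{eq:block}
\E[V_{t+w}-V_t\mid\F_t]\le w\Big(\frac{\eps}{\lmin}-\delta\Big)\Lambda_t+c_w ,
\end{equation}
where the constant $c_w$ depends on $w$.

The quantity $X_t=V_t^{1/(1+\alpha)}$ is a norm of $\bk_t$. So it has bounded increments, it is comparable to $k_t$, and $\Lambda_t\ge cX_t^\alpha$. By concavity, when $X_t>0$,
\[
X_{t+w}-X_t\le\frac{V_{t+w}-V_t}{(1+\alpha)X_t^\alpha}.
\]
By \eqref{eq:block}, Lemma~\ref{le:hajek} applies to $(X_{nw})_n$. The bound extends to all periods because the increments are bounded.
\end{proof}

\begin{lemma}[Linear growth]\label{le:growth}
Let $(S,\pi)$ satisfy \emph{(T1)} and \emph{(T3)}, and let $\zeta>0$. There is $\eps'>0$ with the following property. Suppose that the players outside $S$ have $\eps'$-regret, and that $S$ follows assignments that are either drawn from $\pi$ independently of the past, or read cyclically from a finite list with empirical distribution $\pi$. Then, from any initial state, almost surely the system explodes and $\bk_t\in\K_\zeta$ for all large $t$.
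\end{lemma}

The proof is in Appendix~\ref{se:app}.

\begin{theorem}[Coarse correlated equilibria]\label{th:cce}
In a subcritical DQM, every myopic CCE is stable. In a DQM with a trap, there are a myopic CCE and an initial state from which the system explodes with positive probability.
\end{theorem}

\begin{proof}
The first statement is Lemma~\ref{le:stable} with $\eps=0$. For the second, consider the following rule. In each state, $S$ follows an assignment drawn from $\pi$. Independently, the other players use a fixed Nash equilibrium of the game that $\pi$ induces among them in that state. These players have $0$-regret, and by Lemma~\ref{le:cone} the rule is a CCE in every state of $\K_\zeta$.

By Lemma~\ref{le:growth}, the resulting Markov chain almost surely explodes and eventually stays in $\K_\zeta$. The state space is countable, so there is a state from which, with positive probability, the chain explodes without ever leaving $\K_\zeta$. Replacing the rule outside $\K_\zeta$ by any Nash equilibrium does not affect this event.
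\end{proof}

Independent randomization makes the loss exponentially small.

\begin{theorem}[Nash equilibria]\label{th:nash}
Consider a complete homogeneous DQM.
\begin{enumerate}[label=\emph{(\roman*)}]
\item If $\rho<1-e^{2-\ell}$, then every myopic NE is stable.
\item If $\rho>1-(1-1/M)^I$, there are a myopic NE and an initial state from which the system explodes with positive probability.
\end{enumerate}
\end{theorem}

Since $I=\rho\ell M$, the condition in (ii) holds for any fixed $\rho\in[1-e^{-\ell},1)$ once $M$ is large. For $\ell=10$, large systems can lose $1\%$ of their capacity under a myopic CCE, but less than $0.04\%$ under a myopic NE.

\begin{proof}
(i) Number the players $1,\dots,I$. Put $\kappa=1/(M(\ell-1))$, $Y^0=\kappa k$, and $Y^i=k^i$. We claim that there is $d>0$ such that, for every $B$ and all sufficiently large $k$, each coordinate of $Y$ that is within $B$ of the largest has expected increment at most $-d$. Below, $o(1)$ refers to $k\to\infty$ with $B$ fixed.

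Call $i$ \emph{large} if $k^i\ge2L$. By Lemma~\ref{le:dom}, a large player arrives at time $0$, so its equilibrium payoff $v^i$ is its expected service.

Suppose first that $k^i\ge\kappa k-B$. Then $i$ is large if $k$ is large. A deviation to a uniformly random server and Jensen's inequality give
\[
v^i\ge\frac{Lk^i}{k^i+(k-k^i)/M}\ge\lambda\,\frac{M\ell}{M\ell-1}-o(1).
\]
This proves the claim for $Y^i$.

Suppose next that $\hat k:=\max_ik^i\le\kappa k+B$. Let $\sigma^i_j$ be the probability that a large player $i$ chooses $j$, and let $m_j=\sum_{i\text{ large}}\sigma^i_jk^i$. The remaining players hold at most $h=2LI$ jobs. Fix a server $j$. By Jensen's inequality, every large player has $v^i\ge Lk^i/(\hat k+m_j+h)$. Choose $j'$ with $m_{j'}\ge(k-h)/M$. A large player obtains $v^i$ at every server in its support, and $j'$ completes at most $L$ jobs. Hence
\[
L\ge\sum_{i\text{ large}}\sigma^i_{j'}v^i\ge\frac{Lm_{j'}}{\hat k+m_j+h}.
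\]
It follows that $m_j\ge(k-h)/M-\hat k-h$, and so $\sum_{i\text{ large}}\sigma^i_j\ge m_j/\hat k\ge\ell-2-o(1)$. By independence, the probability that no large player chooses $j$ is at most $e^{2-\ell}+o(1)$. A server chosen by a large player completes $L$ jobs. So the expected increment of $k$ is at most $ML(\rho-1+e^{2-\ell})+o(1)$, which proves the claim for $Y^0$.

Now let $X=\beta^{-1}\log\sum_{i=0}^Ie^{\beta Y^i}$. Its gradient in $Y$ is a probability vector, which gives mass at most $Ie^{-\beta B}$ to the coordinates not covered by the claim. Its second derivatives are bounded by $\beta$. For large $k$, the expected increment of $X$ is therefore at most $-d+c(e^{-\beta B}+\beta)$, with $c$ independent of $\beta$ and $B$. Choose $\beta$ small and then $B$ large. Since $\kappa k\le X\le k+\beta^{-1}\log(I+1)$, Lemma~\ref{le:hajek} gives stability.

(ii) Let $\pi$ assign all players independently and uniformly to the servers. By symmetry, (T1) holds with $S=I$ and $v=(1-(1-1/M)^I)/\rho<1$. By symmetry and Lemma~\ref{le:dom}, following $\pi$ is a Nash equilibrium whenever all players are large, and hence on $\K_\zeta$ for small $\zeta$. We conclude from Lemma~\ref{le:growth} as in the proof of Theorem~\ref{th:cce}.
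\end{proof}

\section{Learning players}\label{se:learning}

In this section the players randomize independently and are not assumed to be in equilibrium. An \emph{$\eps$-regret strategy} is one that satisfies Definition~\ref{de:regret}, for some fixed $w$, against all strategies of the other players.

Such strategies exist for every $\eps>0$, because the payoffs \eqref{eq:payoff} are bounded. It suffices to take any algorithm with sublinear expected regret and restart it every $w$ periods, with $w$ large. Examples are exponential weights and regret matching \citep[see][]{CL}. Another is the bandit algorithm of \citet{Auer}, for which a player only needs to observe the penalty and the fate of its own jobs.

\begin{definition}[Robust and fragile models]
A DQM is \emph{robust} if there is $\eps>0$ such that every profile of $\eps$-regret strategies is stable. It is \emph{fragile} if, for all $\eps,\eta>0$ and every initial state, there is a profile of $\eps$-regret strategies under which it explodes with probability at least $1-\eta$.
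\end{definition}

\begin{theorem}[Capacity of no-regret learning]\label{th:main}
\begin{enumerate}[label=\emph{(\roman*)}]
\item Every DQM with $\rho<1-1/\ell^2$ is robust. Any positive $\eps<\lmin\ell^3(\rho^*-\rho)/(\ell+1)^2$ suffices, regardless of the numbers of players and servers.
\item Every homogeneous DQM with $\rho>1-1/\ell^2$ has infinitely many fragile replicas.
\item A complete homogeneous DQM is robust if $I<M\ell-(M-1)/\ell$, and it is fragile if $I>M\ell-(M-1)/\ell$.
\end{enumerate}
\end{theorem}

For instance, take $L=2$, unit rates, and four servers accessible to everyone. A planner can serve eight players. Six learners are always stable, and seven can make the system explode.

\subsection{From traps to learning strategies}

The missing ingredient is that learners can fall into a trap without a correlation device.

\begin{lemma}[Fragility]\label{le:fragile}
A DQM with a trap is fragile.
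\end{lemma}

\begin{proof}
Fix $\eps,\eta>0$ and the initial state. Take $\zeta$ from Lemma~\ref{le:cone} and $\eps'\le\eps$ from Lemma~\ref{le:growth}. Give $\eps'$-regret strategies to the players outside $S$. Since $\pi$ is rational, it is the empirical distribution of a finite list of assignments.

Suppose first that $S$ cycles through this list forever. By Lemma~\ref{le:growth}, almost surely the system explodes and eventually stays in $\K_\zeta$. From then on, by Lemma~\ref{le:cone}, the regret of each member for each action has a nonpositive sum over every full cycle. Therefore
\[
R^*=\max_{i\in S}\ \max_b\ \sup_{t_1\le t_2}\ \sum_{t=t_1}^{t_2}r^i_t(b)
\]
is almost surely finite. Choose $R\ge0$ with $\Prob[R^*\le R]\ge1-\eta$.

Now give each member the following strategy. It follows the cycle until its regret for some action, over some interval, exceeds $R$. From the next multiple of $w_0$ on, it runs exponential weights restarted every $w_0$ periods, where $w_0$ is large enough to give $\eps/2$-regret. Let $w$ be a multiple of $w_0$. Whatever the others do, the conditional expected regret over a window of length $w$ is at most $R+L+Lw_0+\eps w/2$. This is at most $\eps w$ for large $w$, so we have an $\eps$-regret strategy.

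Couple the two profiles by using the same randomness. On the event $\{R^*\le R\}$ no member leaves the cycle, so the two plays coincide and the system explodes.
\end{proof}

On this event, the regret of every member of the trap is at most the constant $R$ on every interval. The explosion is thus not caused by these players exploiting the tolerance $\eps$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
The statements on robustness follow from Lemmas~\ref{le:key} and~\ref{le:stable}. If $\rho\le1$, the statements on fragility follow from Lemmas~\ref{le:traps} and~\ref{le:fragile}. If $\rho>1$, the system and all its replicas explode under every profile.
\end{proof}

\subsection{Multi-level algorithms}

Instead of restarting, the algorithm of \citet{BSV} keeps a separate copy of exponential weights for each size of the player's backlog. With coarser levels, this idea works for general algorithms and requires no choice of window.

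Consider an online algorithm for payoffs in $[0,L]$. Let $R_n$ be its realized regret against the best fixed action after $n$ rounds, with $R_0=0$. We call it \emph{uniformly consistent} if, for every $\eps>0$, there is $B_\eps$ such that
\begin{equation}\label{eq:cons}
\E\Big[\sup_{n\ge0}(R_n-\eps n)\Big]\le B_\eps
\end{equation}
against every adaptive opponent. This holds whenever $R_n$ obeys a fixed $o(n)$ bound with probability $1-O(n^{-3})$, as it does for exponential weights with step sizes $n^{-1/2}$ \citep[see][]{CL}.

The \emph{level} of player $i$ is $\lfloor\sqrt{k^i_t}\rfloor$. A \emph{multi-level strategy} starts a fresh copy of a given uniformly consistent algorithm at the first visit to each level. In each period it consults and updates only the copy of the current level.

\begin{theorem}[Multi-level strategies]\label{th:multi}
If the DQM is subcritical and all players use multi-level strategies, then
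\[
\sup_{T\ge1}\frac1T\sum_{t<T}\E\big[k_t^{\alpha}\big]<\infty
\qquad\text{and}\qquad \frac{k_t}{t}\to0\quad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
Fix a player $i$, a horizon $T\ge1$, and $\eps=\lmin\delta/4$. Let $T_m$ be the number of periods $t<T$ that $i$ spends at level $m$, and put $\bar g_m=(m^2/\lambda^i)^\alpha$. Since $2\alpha\le1$, we have $0\le g^i_t-\bar g_m\le c$ at level $m$. Let $Z_m\ge0$ be the supremum in \eqref{eq:cons} for the copy of level $m$. Then
\[
\sum_{t<T}g^i_t\,r^i_t(x^i)\le cT+\sum_m\bar g_m\big(\eps T_m+Z_m\mathbf 1_{\{T_m>0\}}\big).
\]
Conditioning on the history at the first visit to level $m$ gives $\E[Z_m\mathbf 1_{\{T_m>0\}}]\le B_\eps\Prob[T_m>0]$.

The backlog rises by at most one job per period. So, if $m$ exceeds the initial level by at least two, $T_m>0$ implies $T_{m-1}\ge2m-1$. Moreover, $\bar g_m\le2\bar g_{m-1}$ for $m\ge2$. Hence $B_\eps\bar g_m\mathbf 1_{\{T_m>0\}}\le\eps\bar g_{m-1}T_{m-1}$ for all $m$ above a constant. Since $\sum_m\bar g_mT_m\le\sum_{t<T}g^i_t$, we obtain
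\[
\E\sum_{t<T}g^i_t\,r^i_t(x^i)\le cT+2\eps\,\E\sum_{t<T}g^i_t .
\]
Inequality \eqref{eq:drift} holds for every profile. Summing it over $t<T$ now yields
\[
\E[V_T]+\frac\delta2\sum_{t<T}\E[\Lambda_t]\le cT .
\]
This proves the first statement. It also gives $\E[k_T^{1+\alpha}]\le cT$, so $\Prob[k_T>\eta T]=O(T^{-\alpha})$ for each $\eta>0$. By the Borel--Cantelli lemma, $k_T/T\to0$ almost surely along the sequence $T=\lceil n^{2/\alpha}\rceil$. The ratio of consecutive terms of this sequence tends to one and the increments of $k_t$ are bounded, so the limit holds along all periods.
\end{proof}

\section{Conclusions}\label{se:concl}

In multi-server queues with deadlines, the worst-case fraction of capacity lost to no-regret learning is $1/\ell^2$, and it does not depend on the compatibility graph. Some questions are left open.

\paragraph{Thresholds} We have not settled the borderline cases $I=I^*$ and, on general graphs, $\rho=\rho^*$. The converse results assume a homogeneous model. For myopic Nash equilibria we know the loss only up to the factor $e^2$, and only for complete models.

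\paragraph{Specific algorithms} The exploding strategies coordinate through the calendar. Standard algorithms may avoid traps, and it would be interesting to know whether exponential weights attains the Nash threshold, or even full capacity.

\paragraph{Model} Our servers are identical. With unequal speeds, each server calls for its own exponent in Lemma~\ref{le:key}, so an exact result seems to require another Lyapunov function.

\appendix

\section{Symbols}

\begin{tabular}{ll}
$I$, $M$, $J^i$ & players, servers, and the servers accessible to $i$\\
$L$, $C_k$ & length of a period and penalty per late job\\
$\lambda^i$, $k^i$, $k$ & arrival rate of $i$, backlog of $i$, and total backlog\\
$s^i$, $u^i$, $r^i$ & expected service, payoff, and regret of $i$\\
$\ell$, $\alpha$ & $L/\lmax$ and $1/(\ell+1)$\\
$\rho$, $\rho^*$, $I^*$ & load, critical load, and critical number of players\\
$g^i$, $\Lambda$ & the weight $(k^i/\lambda^i)^\alpha$ and the sum $\sum_i\lambda^ig^i$
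\end{tabular}

\section{Proof of the linear growth lemma}\label{se:app}

\begin{proof}[Proof of Lemma~\ref{le:growth}]
We use a standard consequence of Azuma's inequality and the Borel--Cantelli lemma: for $a\ge0$, a martingale whose $n$-th increment is bounded by a constant times $n^a$ is almost surely $o(n^{1+a})$. In this proof, $c$ depends neither on $\eps'$ nor on $w$.

\emph{The players outside $S$ hold few jobs.} Let $Q_t$ be their total backlog. By (T3), Lemma~\ref{le:key}(ii) applies to $O=I\setminus S$. So \eqref{eq:block} holds with $\delta=0$, with $\eps'$ in place of $\eps$, and with $V$ and $\Lambda$ restricted to $O$. We have $\Lambda_t\le c(k_0+t)^\alpha$, and the increments of $V_t$ are $O(t^\alpha)$. Summing over windows gives $V_T\le c\,\eps'T^{1+\alpha}+o(T^{1+\alpha})$ almost surely. Hence
\begin{equation}\label{eq:out}
\omega:=\limsup_t\frac{Q_t}{t}\le c\,(\eps')^{1/(1+\alpha)}\qquad\text{almost surely.}
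\end{equation}

\emph{The members of $S$ grow at a common rate.} Put $\gamma=\lambda(1-v)>0$. For $i\in S$, let $z^i_t=k^i_t-\gamma t$, and let $e^i_t=L/(1+N^{-i}_{j^i})$ be computed from the assignment of period $t$. Then
\[
\E[z^i_{t+1}-z^i_t\mid\F_t,\ba_t]=(\lambda v-e^i_t)+(e^i_t-s^i_t).
\]
The vector $z_t$ has bounded increments. Expanding its squared Euclidean norm, we get almost surely
\begin{equation}\label{eq:z}
\|z_T\|^2=2\sum_{t<T}\sum_{i\in S}z^i_t(\lambda v-e^i_t)+2\sum_{t<T}\sum_{i\in S}z^i_t(e^i_t-s^i_t)+o(T^2).
\end{equation}
By (T1), the mean of $e^i$ under $\pi$ is $\lambda v$. With independent draws, the first double sum is therefore a martingale with increments $O(t)$. With a cycle, $\lambda v-e^i_t$ sums to zero over each full cycle while $z_t$ moves by a bounded amount, so the first double sum is $O(T)$. In both cases it is almost surely $o(T^2)$.

For the second double sum, fix $t$ and consider the set $G$ of members assigned to one server. Suppose that they are $N\ge1$ in number and hold $K$ jobs. If $K=0$, their contribution is $-\gamma tL\le0$. Otherwise $s^i=\sigma k^i/K$, where $\sigma=\sum_{i\in G}s^i\le L$. Since $\sum_{i\in G}(k^i)^2\ge K^2/N$,
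\[
\sum_{i\in G}z^i(e^i-s^i)
=L\Big(\frac KN-\gamma t\Big)-\sigma\Big(\frac{\sum_{i\in G}(k^i)^2}{K}-\gamma t\Big)
\le(L-\sigma)\Big(\frac KN-\gamma t\Big)\le(L-\sigma)K .
\]
If $K<L$, this is at most $L^2$. If $K\ge L$, then $\sigma\ge LK/(K+Q_t)$, so it is at most $LQ_t$. Thus \eqref{eq:z} gives
\[
\limsup_T\frac{\|z_T\|}{T}\le c\sqrt\omega\qquad\text{almost surely.}
\]

By \eqref{eq:out}, we can choose $\eps'$ so small that, almost surely, both $Q_t$ and $\|z_t\|$ are eventually at most $\min\{\zeta,1/2\}\,\gamma t$. Then $\bk_t\in\K_\zeta$ for all large $t$, with $d=\gamma t$, and $\liminf_tk_t/t\ge\gamma/2$.
\end{proof}

\end{document}
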